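# A short proof of the time-uniform deviation inequality for Forward Filtering Backward Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing distributions in general state space models are commonly approximated by running a particle filter and reweighting its output backwards in time. Douc, Garivier, Moulines and Olsson proved that, under a mixing condition, the error in each marginal has Gaussian tails uniformly in time. We give a short proof of this theorem, with explicit constants. We write the estimator as the exact smoothing formula in which the measure attached to each time has been replaced by an empirical one. The same representation yields their finite-horizon inequality, their central limit theorem and their uniform variance bound.

## 1. Introduction

Let $\{X_t\}_{t\ge0}$ be a Markov chain on a Polish space $\mathsf X$, with initial distribution $\chi$ and transition density $q$ relative to a $\sigma$-finite measure $\nu$. The chain is seen through conditionally independent observations, whose values are fixed. The likelihood of the observation at time $t$ is denoted by $g_t$. The *smoothing distribution* is the law of $X_0,\dots,X_T$ given the observations up to time $T$.

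Two standard approximations of this law start from a particle filter. *Forward filtering backward smoothing* (FFBSm; Hürzeler and Künsch, 1998; Doucet, Godsill and Andrieu, 2000) reweights the particles in a backward pass. *Forward filtering backward simulation* (FFBSi; Godsill, Doucet and West, 2004) draws paths from the reweighted measure.

Douc, Garivier, Moulines and Olsson (2009) proved four theorems about these algorithms. The main one is an exponential deviation inequality for the marginals whose constants do not depend on time (their Theorem 8; Theorem 11 of the revised version, Douc et al., 2011). The others are a finite-horizon inequality, a central limit theorem (CLT) and a time-uniform variance bound (their Theorems 2, 4 and 10).

In both versions, the proof of the main theorem expresses the error through products of random backward kernels. It uses forgetting estimates for the forward and for the backward kernels, and a Hoeffding inequality for ratios that requires concentration of both numerator and denominator. Dau and Chopin (2023) extend the finite-horizon argument to other backward kernels. Del Moral, Doucet and Singh (2010) obtain uniform exponential bounds through moments of all orders. They assume that the ratios $g_t(x)/g_t(x')$ are bounded, which Douc et al. do not.

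We prove all four theorems, using three observations.

1. The smoothing distribution and its FFBSm approximation are given by the same formula, which before normalization is linear in each of $T+1$ measures. Exchanging one of these measures is an ordinary importance sampling step, so backward kernels play no part in the analysis.
2. This formula keeps its form when time is reversed. One contraction estimate therefore covers the past and the future, for the model and for the particles.
3. A weighted average of $h$ exceeds $r$ exactly when the weighted sum of $h-r$ is positive. The usual Hoeffding inequality applies to that sum, so no concentration of the denominator is needed.

No preliminary convergence result for the particle filter is used. The CLT also dispenses with the condition (A3) on the proposal densities that is invoked in the 2009 proof.

Several ingredients are known. The telescoping sum in Section 5 is that of Douc et al. (2011, Eq. (22)), and its use for filters goes back to Del Moral and Guionnet (2001). The martingale property in Lemma 1 was obtained for mean field particle models, by way of backward kernels, in Del Moral, Doucet and Singh (2010, Theorem 5.2). Estimators that sum over all combinations of particles are studied by Aitchison (2019), Kuntz, Crucinio and Johansen (2022) and Brady, Nüsken and Li (2026), and Lai, Domke and Sheldon (2022) relate them to the marginal particle filter. The contraction estimate is Doeblin's argument, and the third observation is an old device for ratios (Geary, 1930). Our contribution is the shorter route obtained by combining them.

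Section 2 defines the algorithms. Section 3 gives the representation and the finite-horizon inequality, and Section 4 the CLT. The main theorem is proved in Section 5, which can be read directly after Lemma 1. Section 6 bounds the asymptotic variance.

**Notations and Definitions.** We write $x_{s:t}=(x_s,\dots,x_t)$, $\mu(f)=\int f\,d\mu$, $|f|_\infty=\sup|f|$ and $\operatorname{osc}(f)=\sup f-\inf f$, and we set $0/0=0$. All functions are measurable. A function of some coordinates is also regarded as a function of the whole path. In the deviation inequalities we assume $0<\operatorname{osc}(h)<\infty$, the other cases being trivial.

For $\sigma$-finite measures $\mu_0,\dots,\mu_n$ on $\mathsf X$, define a measure on $\mathsf X^{n+1}$ by
$$
\langle\mu_0,\dots,\mu_n\rangle(dx_{0:n})=\prod_{t=1}^n q(x_{t-1},x_t)\prod_{t=0}^n\mu_t(dx_t).\tag{1}
$$
Put $m_0=g_0\chi$ and $m_t=g_t\nu$ for $t\ge1$. The joint smoothing distribution is
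$$
\phi=Z^{-1}\langle m_{0:T}\rangle,\qquad Z=\langle m_{0:T}\rangle(1)\in(0,\infty).
$$
Its marginal at time $s$ is $\phi_{s|T}$, so that $\phi_{t|t}$ is the filtering distribution. We also set
$$
\beta_T=1,\qquad \beta_{t-1}(x)=m_t\big(q(x,\cdot)\beta_t\big),\quad 1\le t\le T.
$$

Throughout, $N$ is the number of particles. We say that a random variable $\Delta$ has *scale* $d$ if
$$
\mathbb P(|\Delta|\ge\epsilon)\le2e^{-2N\epsilon^2/d^2}\qquad\text{for all }\epsilon>0.
$$
Scale $0$ means that $\Delta=0$ almost surely.

## 2. Algorithms

The forward pass is the auxiliary particle filter of Pitt and Shephard (1999). It is specified by an initial law $\rho_0$, adjustment multipliers $\vartheta_t$ and proposal transition densities $p_t$. The weight functions $\omega_t$ satisfy
$$
\omega_0\rho_0=m_0,\qquad \vartheta_t(x)\,p_t(x,x')\,\omega_t(x,x')=q(x,x')\,g_t(x'),\quad t\ge1.\tag{2}
$$

Let $\mathcal F_t$ be generated by all draws up to time $t$, with $\mathcal F_{-1}$ trivial. The particles $\xi_0^1,\dots,\xi_0^N$ are i.i.d. with law $\rho_0$ and have weights $\omega_0^i=\omega_0(\xi_0^i)$. For $t\ge1$, given $\mathcal F_{t-1}$, the pairs $(I_t^i,\xi_t^i)$ are i.i.d. with density
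$$
(j,x)\mapsto\Theta_t^{-1}\omega_{t-1}^j\vartheta_t(\xi_{t-1}^j)\,p_t(\xi_{t-1}^j,x),
\qquad \Theta_t=\sum_{j=1}^N\omega_{t-1}^j\vartheta_t(\xi_{t-1}^j),
$$
and $\omega_t^i=\omega_t(\xi_{t-1}^{I_t^i},\xi_t^i)$. As in Douc et al., the algorithm is taken to be well defined: the sums $\Theta_t$ and $\sum_i\omega_T^i$ are almost surely positive. The remark at the end of Section 5 removes this convention.

Set
$$
r_0=1,\qquad r_t(x)=\Theta_t^{-1}\sum_{j=1}^N\omega_{t-1}^j\,q(\xi_{t-1}^j,x).
$$
By (2), $r_t(\xi_t^i)>0$ almost surely on $\{\omega_t^i>0\}$, and
$$
\mathbb E\big[\omega_t^if(\xi_t^i)\mid\mathcal F_{t-1}\big]=m_t(r_tf).\tag{3}
$$

### 2.1. The Forward Filtering Backward Smoothing algorithm

The FFBSm estimator $\hat\phi$ is the probability measure that gives the path $(\xi_0^{i_0},\dots,\xi_T^{i_T})$ the weight
$$
\frac{\omega_T^{i_T}}{\sum_j\omega_T^j}\prod_{t=1}^T\frac{\omega_{t-1}^{i_{t-1}}\,q(\xi_{t-1}^{i_{t-1}},\xi_t^{i_t})}{\sum_j\omega_{t-1}^j\,q(\xi_{t-1}^j,\xi_t^{i_t})}.\tag{4}
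$$
The usual estimators $\hat\phi_{s:T|T}$ and $\hat\phi_{s|T}$ are its marginals on $x_{s:T}$ and $x_s$. Results for $\hat\phi$ therefore apply to them.

### 2.2. The Forward Filtering Backward Simulation

Given $\mathcal F_T$, the FFBSi algorithm draws $N$ independent paths $\zeta^1,\dots,\zeta^N$ from $\hat\phi$, either directly or by accept-reject sampling. It returns their empirical measure $\tilde\phi$, with marginals $\tilde\phi_{s|T}$. By Hoeffding's inequality, applied conditionally on $\mathcal F_T$,
$$
\tilde\phi(h)-\hat\phi(h)\ \text{ has scale }\operatorname{osc}(h).\tag{5}
$$

## 3. Exponential deviation inequality

With $\vartheta_0=1$, consider the following assumption. It is implied by (A2) of Douc et al. (2009).

**H1.** $A=\sup_{0\le t\le T}|\vartheta_t|_\infty|\omega_t|_\infty<\infty$.

Dividing $\vartheta_t$ by a constant and multiplying $\omega_t$ by the same constant leaves the estimators unchanged. From now on we therefore take $\vartheta_t\le1$ and $\omega_t\le A$. Then (2) gives $m_t(q(x,\cdot))\le A$, so $\beta_t\le A^{T-t}$.

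We replace the measures $m_t$ one at a time by empirical measures. Define
$$
\hat m_t=\frac1N\sum_{i=1}^N\frac{\omega_t^i}{r_t(\xi_t^i)}\,\delta_{\xi_t^i},
\qquad
\gamma_t=\langle\hat m_{0:t},m_{t+1:T}\rangle,
\qquad \gamma_{-1}=Z\phi.
$$
The measures $\gamma_{t-1}$ and $\gamma_t$ differ only in position $t$. They therefore share a conditional expectation $K_t$ given $x_t$, namely
$$
K_tf=\frac{D_tf}{D_t1},\qquad\text{where}\quad D_tf(x)=\langle\hat m_{0:t-1},\delta_x,m_{t+1:T}\rangle(f).
$$
These functions are determined by $\mathcal F_{t-1}$. Finally, put
$$
z_t=\prod_{u=1}^t\frac{\Theta_u}{N},\qquad W_t^i=z_t\,\omega_t^i\,\beta_t(\xi_t^i).
$$

**Lemma 1.** *Assume H1. Then $\hat\phi=\gamma_T/\gamma_T(1)$. Moreover, for $0\le t\le T$ and bounded $f$ on $\mathsf X^{T+1}$,*
$$
\gamma_t(f)=\frac1N\sum_{i=1}^NW_t^i\,K_tf(\xi_t^i),\tag{6}
$$
*and, given $\mathcal F_{t-1}$, the summands are i.i.d. with mean $\gamma_{t-1}(f)$.*

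*Proof.* As a function of $i_{0:T}$, the weight (4) is proportional to
$$
\prod_{t=1}^Tq(\xi_{t-1}^{i_{t-1}},\xi_t^{i_t})\prod_{t=0}^T\frac{\omega_t^{i_t}}{r_t(\xi_t^{i_t})}.
$$
This is the first assertion.

Let $\alpha_t(x)=\langle\hat m_{0:t-1},\delta_x\rangle(1)$, so that $D_t1=\alpha_t\beta_t$. We claim that $\alpha_t=z_tr_t$. Both sides equal $1$ at $t=0$. If the claim holds at time $t$, then
$$
\alpha_t\hat m_t=\frac{z_t}N\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i},\tag{7}
$$
and integrating $q(\cdot,x)$ against (7) gives the claim at time $t+1$.

Hence $D_tf=z_tr_t\beta_tK_tf$. Now $\gamma_t(f)=\hat m_t(D_tf)$ is (6), and $\gamma_{t-1}(f)=m_t(D_tf)$ is the conditional mean of each summand by (3). ∎

**Theorem 2.** *Assume H1 and let $\kappa_T=\sqrt{T+1}\,A^{T+1}/Z$. For all $N\ge1$, $\epsilon>0$ and bounded $h$ on $\mathsf X^{T+1}$,*
$$
\mathbb P\big(|\hat\phi(h)-\phi(h)|\ge\epsilon\big)\le3\exp\left(-\frac{N\epsilon^2}{(1+\kappa_T)^2\operatorname{osc}^2(h)}\right).
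$$
*The same bound holds for $\tilde\phi$.*

*Proof.* Let $f=h-\phi(h)-\epsilon$. Then $\gamma_{-1}(f)=-\epsilon Z$, and the event $\hat\phi(h)-\phi(h)\ge\epsilon$ implies $\gamma_T(f)\ge0$. That event is impossible if $f<0$ everywhere. Otherwise the values of $f$, and hence those of $K_tf$, lie in an interval $J$ of length $\operatorname{osc}(h)$ that contains $0$.

Since $z_t\le A^t$, we have $0\le W_t^i\le A^{T+1}$. Thus the $N(T+1)$ summands in (6), for $t=0,\dots,T$, all lie in $A^{T+1}J$. Order them by $t$ and then by $i$, and subtract their conditional means. By Lemma 1 the total is $N\gamma_T(f)+N\epsilon Z$. Hoeffding's inequality (see the Appendix) gives
$$
\mathbb P(\gamma_T(f)\ge0)\le\exp\left(-\frac{2N\epsilon^2}{\kappa_T^2\operatorname{osc}^2(h)}\right).
$$
The same argument applies to $-h$, so $\hat\phi(h)-\phi(h)$ has scale $\kappa_T\operatorname{osc}(h)$. Conclude by (5) and Lemma 7. ∎

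## 4. Asymptotic normality

For bounded $h$ on $\mathsf X^{T+1}$, let $H_t(x_t)$ be a bounded version of the conditional expectation of $h-\phi(h)$ given $x_t$ under $\phi$. Define
$$
\Gamma[h]=\sum_{t=0}^T\phi(v_tH_t^2),\tag{8}
$$
where $v_0=\omega_0(x_0)\beta_0(x_0)/Z$ and, for $t\ge1$,
$$
v_t=\frac{\phi_{t-1|t-1}(\vartheta_t)}{\phi_{t-1|t-1}(\beta_{t-1})}\,\omega_t(x_{t-1},x_t)\,\beta_t(x_t).
$$
For centered $h$ depending only on $x_{s:T}$, this is the variance in Douc et al. (2009, Theorem 4). Their function $g_{s,t,T}(\cdot,h)$ is $\beta_tH_t$, and they collect the terms $t\le s$ into the asymptotic variance of the filter.

**Theorem 3.** *Assume H1. For bounded $h$ on $\mathsf X^{T+1}$, as $N\to\infty$,*
$$
\sqrt N\big(\hat\phi(h)-\phi(h)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\Gamma[h]\big),
\qquad
\sqrt N\big(\tilde\phi(h)-\phi(h)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\Gamma[h]+\operatorname{Var}_\phi(h)\big).
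$$

*Proof.* By Lemma 1 and the bound $W_t^i\le A^{T+1}$, for bounded $f$ each $\gamma_t(f)$ has mean $Z\phi(f)$ and variance $O(1/N)$. Applied with horizon $n\le T$, this shows that
$$
\langle\hat m_{0:n}\rangle(f)\ \text{ has mean }\langle m_{0:n}\rangle(f)\text{ and converges to it in }L^1(\mathbb P).\tag{9}
$$
Statement (9) extends to every $\langle m_{0:n}\rangle$-integrable $f$. The identity for the mean extends by monotone convergence. Replacing $f$ by a bounded $f'$ then changes the $L^1$ error by at most $2\langle m_{0:n}\rangle(|f-f'|)$, which can be made arbitrarily small.

Assume $\phi(h)=0$. By Lemma 1, $\sqrt N\gamma_T(h)$ is a sum of $N(T+1)$ martingale differences, uniformly $O(N^{-1/2})$. Their conditional variances add up to
$$
\sum_{t=0}^T\Big\{z_t\,\gamma_{t-1}\big(\omega_t\beta_t(K_th)^2\big)-\gamma_{t-1}(h)^2\Big\},\tag{10}
$$
where $\omega_t$ is evaluated as in $v_t$, and $\beta_t$ and $K_th$ at $x_t$. Indeed, by (2) and (7), the conditional second moment of $W_t^1K_th(\xi_t^1)$ and the first term in braces both equal
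$$
\frac{z_t^2}{\Theta_t}\sum_{j=1}^N\omega_{t-1}^j\,m_t\Big(q(\xi_{t-1}^j,\cdot)\,\omega_t(\xi_{t-1}^j,\cdot)\,(\beta_tK_th)^2\Big)
$$
when $t\ge1$. When $t=0$ both equal $m_0(\omega_0(\beta_0K_0h)^2)$.

Next we replace $K_th$ by $H_t$ in (10), using dominated convergence as in Douc et al. (2009) and Jasra (2013). With $f=h-H_t(x_t)$,
$$
\gamma_{t-1}(|K_th-H_t|)=m_t(|D_tf|).\tag{11}
$$
For $m_t$-almost every $x$, the measure $\langle m_{0:t-1},\delta_x,m_{t+1:T}\rangle$ is finite and integrates $f$ to zero. Thus (11) vanishes for $t=0$. For $t\ge1$ and such $x$, the quantity $D_tf(x)$ is the integral of a fixed function against $\langle\hat m_{0:t-1}\rangle$, and (9) gives $\mathbb E|D_tf(x)|\to0$. Also
$$
\mathbb E|D_tf(x)|\le|f|_\infty\,\mathbb ED_t1(x),
$$
where the right side does not depend on $N$ and has $m_t$-integral $|f|_\infty Z$. Hence (11) tends to zero in $L^1(\mathbb P)$.

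Finally, for $t\ge1$, (7) and (9) give
$$
z_t=\langle\hat m_{0:t-1}\rangle\big(\vartheta_t(x_{t-1})\big)\xrightarrow{\mathbb P}Z\,\frac{\phi_{t-1|t-1}(\vartheta_t)}{\phi_{t-1|t-1}(\beta_{t-1})}.
$$
The functions in (10) are bounded uniformly in $N$, so (10) converges in probability to $Z^2\Gamma[h]$. The martingale CLT and $\gamma_T(1)\to Z$ prove the first assertion.

For the second, append the $N$ martingale differences $N^{-1/2}Z\{h(\zeta^\ell)-\hat\phi(h)\}$. Their conditional variances add up to $Z^2\operatorname{Var}_{\hat\phi}(h)$, which tends in probability to $Z^2\operatorname{Var}_\phi(h)$. The extended sum equals $Z\sqrt N\tilde\phi(h)+o_{\mathbb P}(1)$, and the martingale CLT applies again. ∎

## 5. Time-uniform deviation inequality

We now add the mixing condition (A4) of Douc et al. (2009).

**H2.** There are constants $0<\sigma_-\le\sigma_+<\infty$ and $c_->0$ such that, for all $x,x'\in\mathsf X$ and $t\ge1$,
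$$
\sigma_-\le q(x,x')\le\sigma_+,\qquad m_0(1)\ge c_-,\qquad m_t\big(q(x,\cdot)\big)\ge c_-.
$$

Set
$$
\rho=1-\frac{\sigma_-}{\sigma_+},\qquad\kappa=\frac{A\sigma_+}{c_-\sigma_-}.
$$
Under H1 and H2, the numbers $m_0(1)$ and $m_t(q(x,\cdot))$ lie in $[c_-,A]$. Hence $\kappa\ge1$ and every $m_t$ is finite and nonzero. The definition of $\beta_t$ gives
$$
\sup\beta_t\le\frac{\sigma_+}{\sigma_-}\inf\beta_t.\tag{12}
$$

The following forgetting property holds whichever measures are placed in (1).

**Lemma 4.** *Assume H2. Let $\mu_0,\dots,\mu_T$ be finite nonzero measures, let $0\le s\le T$, and let $h$ be bounded on $\mathsf X$. Denote by $h_t(x)$ the mean of $h(x_s)$ under the normalization of $\langle\mu_{0:t-1},\delta_x,\mu_{t+1:T}\rangle$. Then*
$$
\operatorname{osc}(h_t)\le\rho^{|t-s|}\operatorname{osc}(h),\qquad0\le t\le T.
$$

*Proof.* We have $h_s=h$. For $t<s$, the coordinates before $t$ contribute a factor that cancels in the normalization, so
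$$
h_t(x)=\frac{\lambda\big(q(x,\cdot)\,h_{t+1}\big)}{\lambda\big(q(x,\cdot)\big)},
\qquad\lambda(dy)=\langle\delta_y,\mu_{t+2:T}\rangle(1)\,\mu_{t+1}(dy).
$$
The probability measure that averages $h_{t+1}$ here dominates $(1-\rho)\lambda/\lambda(1)$ for every $x$. Thus $h_t(x)$ is a constant plus $\rho$ times an average of $h_{t+1}$, and $\operatorname{osc}(h_t)\le\rho\operatorname{osc}(h_{t+1})$.

For $t>s$, reverse the order of the coordinates. This replaces $q(x,x')$ by $q(x',x)$, which obeys the same two bounds, and nothing else about $q$ was used. ∎

We can now prove the main theorem.

**Theorem 5.** *Assume H1 with $T=\infty$, and H2. For all $N\ge1$, $0\le s\le T<\infty$, $\epsilon>0$ and bounded $h$ on $\mathsf X$,*
$$
\mathbb P\big(|\hat\phi_{s|T}(h)-\phi_{s|T}(h)|\ge\epsilon\big)\le3\exp\left(-\frac{(1-\rho)^2}{4\kappa^2}\,\frac{N\epsilon^2}{\operatorname{osc}^2(h)}\right).
$$
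*The same bound holds for $\tilde\phi_{s|T}$.*

*Proof.* Regard $h$ as a function of $x_s$, and put
$$
R_t=\frac{\gamma_t(h)}{\gamma_t(1)},\qquad d_t=\rho^{|t-s|}\operatorname{osc}(h).
$$
Then $R_{-1}=\phi_{s|T}(h)$ and $R_T=\hat\phi_{s|T}(h)$. We show that $R_t-R_{t-1}$ has scale $\kappa d_t$.

Condition on $\mathcal F_{t-1}$. Since $\vartheta_t\le1$, H2 gives $m_t(r_t)\ge c_-$. Therefore
$$
\gamma_{t-1}(1)=z_t\,m_t(r_t\beta_t)\ge z_t\,c_-\inf\beta_t,
$$
and (12) yields
$$
0\le W_t^i\le\kappa\,\gamma_{t-1}(1).\tag{13}
$$

Let $f=h-R_{t-1}-\epsilon$. By Lemma 1, the variables
$$
U^i=\frac{W_t^i\,K_tf(\xi_t^i)}{\gamma_{t-1}(1)},\qquad1\le i\le N,
$$
are i.i.d. with mean $-\epsilon$, and
$$
\{R_t-R_{t-1}\ge\epsilon\}\subset\Big\{\sum_{i=1}^NU^i\ge0\Big\}.\tag{14}
$$
If $K_tf<0$ everywhere, the event on the left is impossible, because $R_t$ is an average of $K_th$. Otherwise $K_tf$ takes a nonnegative value, and it also takes a negative one since the $U^i$ have negative mean. By Lemma 4, its values then lie in an interval $J$ of length $d_t$ that contains $0$. By (13), $U^i\in\kappa J$. Hoeffding's inequality bounds the probability of (14) by $\exp(-2N\epsilon^2/(\kappa d_t)^2)$. Applying this also to $-h$ and removing the conditioning proves the claim.

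The FFBSm error is $\sum_{t=0}^T(R_t-R_{t-1})$. By (5), the FFBSi error has one more term, of scale $\operatorname{osc}(h)$. In both cases the scales add up to at most
$$
\kappa\operatorname{osc}(h)\left(\frac{1+\rho}{1-\rho}+1\right)=\frac{2\kappa\operatorname{osc}(h)}{1-\rho}.
$$
Lemma 7 completes the proof. ∎

Taking $s=T$ gives the time-uniform inequality for the auxiliary particle filter.

**Remark (vanishing weights).** The proofs also cover algorithms whose normalizing sums can vanish.

For Theorems 2 and 3, let $\hat\phi$ be any probability measure when this happens. If $\Theta_t=0$, set $z_u$, $\hat m_u$ and $W_u^i$ to zero for $u\ge t$. In that case $\gamma_{t-1}=0$, because $\beta_{t-1}\le A^{T-t+1}\vartheta_t$, so (6) and its conditional mean remain valid. The failure event is $\{\gamma_T=0\}$. It is contained in the event $\{\gamma_T(f)\ge0\}$ bounded in Theorem 2, and its probability tends to zero.

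For Theorem 5, note that $\vartheta_t\ge c_-/A$, so the only possible failure is that all weights at some time vanish. Reset them to $1$ and continue. Inclusion (14) still holds with the $U^i$ computed before the reset, since they are then all zero. The rest of the proof is unchanged.

## 6. A uniform bound on the variance of the marginal smoothing estimator

The same two estimates, on the weights and on the oscillations, control the variance (8).

**Theorem 6.** *Assume H1 with $T=\infty$, and H2. For all $0\le s\le T<\infty$ and every bounded function $h$ of $x_s$,*
$$
\Gamma[h]\le\frac\kappa4\,\frac{1+\rho^2}{1-\rho^2}\,\operatorname{osc}^2(h).
$$

*Proof.* By H2, $Z=m_0(\beta_0)\ge c_-\inf\beta_0$ and $\beta_{t-1}\ge c_-\inf\beta_t$. Together with (12), this gives $v_t\le\kappa$ for every $t$.

By Lemma 4 with $\mu_u=m_u$, we may choose $H_t$ with oscillation at most $\rho^{|t-s|}\operatorname{osc}(h)$. Since $\phi(H_t)=0$, it follows that $\phi(H_t^2)\le\rho^{2|t-s|}\operatorname{osc}^2(h)/4$. Sum over $t$ in (8). ∎

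This implies Theorem 10 of Douc et al. (2009), whose upper bound is at least $\kappa\operatorname{osc}^2(h)/(1-\rho^2)$.

## Appendix A. Technical results

We use two classical results.

*Hoeffding's inequality* (Hoeffding, 1963; McDiarmid, 1989, Section 6). If $U_1,\dots,U_n$ are adapted to a filtration $(\mathcal G_k)$ and take values in a fixed interval of length $\ell$, then for $u>0$,
$$
\mathbb P\Big(\sum_{k=1}^n\big(U_k-\mathbb E[U_k\mid\mathcal G_{k-1}]\big)\ge u\Big)\le e^{-2u^2/(n\ell^2)}.
$$

*The martingale CLT* (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Suppose that the $N$th row of a triangular array consists of martingale differences bounded in absolute value by a constant $b_N$, with $b_N\to0$. If the sum of their conditional variances converges in probability to a constant $v$, then the row sums converge in distribution to $\mathcal N(0,v)$.

The last lemma is a form of the triangle inequality for the sub-Gaussian Orlicz norm. It requires no independence.

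**Lemma 7.** *If $\Delta_1,\dots,\Delta_n$ have scales $d_1,\dots,d_n$ and $d=\sum_kd_k>0$, then for all $\epsilon>0$,*
$$
\mathbb P\Big(\Big|\sum_k\Delta_k\Big|\ge\epsilon\Big)\le3e^{-N\epsilon^2/d^2}.
$$

*Proof.* Discard the terms with $d_k=0$. For $u>1$ we have $\mathbb P(e^{N\Delta_k^2/d_k^2}\ge u)\le2u^{-2}$, so $\mathbb Ee^{N\Delta_k^2/d_k^2}\le3$. By convexity of $x\mapsto e^{Nx^2}$,
$$
\mathbb E\exp\Big(\frac N{d^2}\Big(\sum_k\Delta_k\Big)^2\Big)\le\sum_k\frac{d_k}d\,\mathbb Ee^{N\Delta_k^2/d_k^2}\le3.
$$
Apply Markov's inequality. ∎

## References

Aitchison, L. (2019). Tensor Monte Carlo: particle methods for the GPU era. *NeurIPS*. arXiv:1806.08593.

Brady, J.-J., Nüsken, N. and Li, Y. (2026). Efficient learning of deep state space models via importance smoothing. arXiv:2605.21108.

Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.* **51**, 2145–2169.

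Del Moral, P., Doucet, A. and Singh, S. S. (2010). A backward particle interpretation of Feynman–Kac formulae. *ESAIM Math. Model. Numer. Anal.* **44**, 947–975. arXiv:0908.2556.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 155–194.

Douc, R., Garivier, A., Moulines, E. and Olsson, J. (2009). On the Forward Filtering Backward Smoothing particle approximations of the smoothing distribution in general state spaces models. arXiv:0904.0316.

Douc, R., Garivier, A., Moulines, E. and Olsson, J. (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* **21**, 2109–2145.

Doucet, A., Godsill, S. and Andrieu, C. (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. *Stat. Comput.* **10**, 197–208.

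Geary, R. C. (1930). The frequency distribution of the quotient of two normal variates. *J. Roy. Statist. Soc.* **93**, 442–446.

Godsill, S. J., Doucet, A. and West, M. (2004). Monte Carlo smoothing for nonlinear time series. *J. Amer. Statist. Assoc.* **99**, 156–168.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Hürzeler, M. and Künsch, H. R. (1998). Monte Carlo approximations for general state-space models. *J. Comput. Graph. Statist.* **7**, 175–193.

Jasra, A. (2013). On the behaviour of the backward interpretation of Feynman–Kac formulae under verifiable conditions. arXiv:1312.5423.

Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.* **32**, article 12.

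Lai, J., Domke, J. and Sheldon, D. (2022). Variational marginal particle filters. *AISTATS*. arXiv:2109.15134.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Pitt, M. K. and Shephard, N. (1999). Filtering via simulation: auxiliary particle filters. *J. Amer. Statist. Assoc.* **94**, 590–599.
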